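\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm, enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear, sort]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\RV}{\mathcal{RV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\eps}{\varepsilon}
\newcommand{\convp}{\stackrel{p}{\longrightarrow}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

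\begin{document}

\title{Friendship Recommendation in Sparse Exchangeable Networks:\\ A Sharp Collapse Time and an Integral Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We start from a sparse exchangeable graph and add each missing edge at a rate proportional to the current number of common connections of its endpoints. For every connected, integrable graphex function whose common connection kernel is integrable, we prove an all-or-nothing transition at a deterministic rescaled time $T\in(0,\infty]$. Before $T$, the network agrees up to a vanishing fraction of its edges with a sparse exchangeable graph, whose graphex function solves a nonlinear integral equation. After $T$, the solution equals one, and almost all pairs of vertices in any bounded latent window are adjacent. The time $T$ is finite if and only if $\int^\infty y^{-2}\log(1/\phi^*(y))\diff y<\infty$, where $\phi^*$ is the decreasing rearrangement of the leading eigenfunction of the graphex function. For a class of positive graphex functions with degree exponent $1+\sigma\in(1,2)$, which contains the standard separable, non-separable and Caron--Fox examples, the entire main component becomes a clique at time $T+o(1)$. In this class we also treat rates given by the $\beta$th power of the number of common connections. The rescaled time to become a clique tends to zero for $\beta<1$, stays bounded for $1\le\beta<1+\sigma$, and grows polynomially for $\beta>1+\sigma$.
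\end{abstract}

\section{Introduction}

Social networking platforms use common connections to suggest new contacts, and people with many common acquaintances are more likely to meet even without such help \citep{newman:2001}. Every link formed in this way creates further common connections. It is therefore natural to ask what this feedback does to a large sparse network, and for how long the network keeps its structure.

The mechanism is usually called \emph{triadic closure}. It has been studied by simulation and mean-field approximation in \citet{jin:2001,davidsen:2002,grindrod:2012,bhat:2014}. A single round of closure on a sparse random graph is analyzed by \citet{cirigliano:2024} and \citet{talukdar:2026}. For repeated closure, \citet{ahmadian:2020} study the growth of degrees when random paths of length two are closed, and \citet{korandi:2016} find a threshold for a process that starts from a star and may only use a random set of triples. The closest limit theory is that of \citet{garbe:2024}, who show that local update rules on \emph{dense} graphs follow differential equations for graphons. To our knowledge, no corresponding theory is available for sparse exchangeable graphs.

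These graphs are generated by a \emph{graphex function} $W:\R_+^2\to[0,1]$; see \citet{caron:fox:2017,veitch:roy:2015,borgs:2018}. They can have power-law degree distributions with any exponent $1+\sigma\in(1,2)$ \citep{caron:2023}. Their common connections were studied by \citet{das:2021}. That paper shows that, in the graph of size $t$, two vertices with latent values $x,y$ have a Poisson number of common connections with mean $t\int W(x,z)W(z,y)\diff z$, and it analyzes this kernel for regularly varying $W$. It ends by proposing common connections as a route to network models driven by friendship recommendation.

In this paper we take up that proposal. Each non-adjacent pair is joined at rate $C/t$, where $C$ is its current number of common connections. We assume only that $W$ is connected and that $W$ and its common connection kernel are integrable. As $t\to\infty$, the network at time $s$ is then described by the solution of
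\begin{equation}\label{eq:intro}
\partial_sW_s(x,y)=\bigl(1-W_s(x,y)\bigr)\int_0^\infty W_s(x,z)W_s(z,y)\diff z,\qquad W_0=W.
\end{equation}
The latent space has infinite measure, so $W_s$ can cease to be integrable at a finite time $T$. This has no analogue for dense graphs. Our main result, Theorem~\ref{thm:main}, determines what happens after $T$ and when $T$ is finite.

First, the transition is all-or-nothing. One might expect a phase in which the excess edges lie among peripheral vertices while the rest of the network keeps its structure. There is no such phase: $W_s=1$ almost everywhere for every $s>T$. Second, $T<\infty$ exactly when
\[
\int_1^\infty\frac{\log(1/\phi^*(y))}{y^2}\diff y<\infty,
\]
where $\phi^*$ is the leading eigenfunction of $W$ (the eigenvector centrality), arranged in decreasing order. Thus $W(x,y)=e^{-x-y}$ never collapses, while $W(x,y)=\exp(-x^b-y^b)$ collapses for every $b\in(0,1)$. The degree exponent alone does not decide the question.

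For a class of positive power-law graphex functions we prove more (Theorem~\ref{thm:power}). The main component has $t^{1+\sigma+o(1)}$ vertices and order $t^2$ edges at every time before $T$, and it is a complete graph at every time after $T$. If the rate is changed to $(C/t)^\beta$, there are two critical values of $\beta$. One is $\beta=1$, and the other is the degree exponent $1+\sigma$ of the initial network.

The paper is organized as follows. Section~\ref{sec:model} defines the random graphs, the recommendation process and the solution of \eqref{eq:intro}. Section~\ref{sec:linear} states and proves the main theorem. Section~\ref{sec:power} treats power-law networks and nonlinear rules, and Section~\ref{sec:conclusion} lists what remains open.

\section{Random graphs, recommendation and the graphex flow}\label{sec:model}

Write $|B|$ for Lebesgue measure or cardinality, as appropriate. For non-negative kernels $K,K'$ and functions $f,g$ on $\R_+=[0,\infty)$, put
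\[
KK'(x,y)=\int K(x,z)K'(z,y)\diff z,\qquad Kf(x)=\int K(x,z)f(z)\diff z,
\]
as well as $(f\otimes g)(x,y)=f(x)g(y)$ and $\langle f,g\rangle=\int fg$. These may be infinite. \emph{Powers and exponentials of kernels always refer to this product.} An indicator $\one_B$ in a product of kernels acts by multiplication. The $L^2(\R_+^2)$ norm $\|K\|_2$ bounds the operator norm of $K$ on $L^2(\R_+)$. An event holds \emph{whp} if its probability tends to one as $t\to\infty$.

\subsection{Random graph models}

Let $W:\R_+^2\to[0,1]$ be symmetric and measurable, and let $(\eta_i)$ be a Poisson process of rate $t$ on $\R_+$. The graph $\cG_t$ joins each pair $i\ne j$ independently with probability $W(\eta_i,\eta_j)$. We keep isolated points as vertices, and write $\cV(L)=\{i:\eta_i\le L\}$. Expected counts are computed with the Mecke formula. Following \citet{das:2021}, the graphex marginals are
\[
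\mu_1=W\one,\qquad \mu_2=W^2.
\]
A vertex placed at $x$ has a Poisson$(t\mu_1(x))$ degree. Two vertices placed at $x,y$ have a Poisson$(t\mu_2(x,y))$ number of common connections \citep[Proposition~3.2]{das:2021}.

\begin{defn}\label{def:adm}
The graphex function $W$ is \emph{admissible} if
\begin{enumerate}[(a)]
\item $\|W\|_1<\infty$ and $\|\mu_2\|_1=\|\mu_1\|_2^2<\infty$;
\item $W$ is connected: there is no $B$ with $|B|,|B^c|>0$ such that $W=0$ a.e.\ on $B\times B^c$.
\end{enumerate}
\end{defn}

Condition (a) says that the expected numbers of edges and of common connections are finite. Condition (b) forces $\mu_1>0$ a.e.\ on $\R_+$, so we are in the sparse case.

An admissible $W$ is a self-adjoint Hilbert--Schmidt operator with an irreducible non-negative kernel. By Jentzsch's theorem \citep[Chapter~V]{schaefer:1974}, its operator norm $\lambda>0$ is a simple eigenvalue, with an a.e.\ positive eigenfunction $\phi$. We have $\lambda\|\phi\|_1=\langle\mu_1,\phi\rangle<\infty$ and $W\phi\le\|\phi\|_1$. We may therefore assume that $W\phi=\lambda\phi$ everywhere and $\sup\phi=1$.

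\begin{example}\label{ex:families}
\citet{das:2021} consider two regularly varying families. We take $W$ continuous and strictly positive in both, which makes it admissible.
\begin{enumerate}[(i)]
\item \emph{Separable:} $W=U\otimes U$, where $U\in\RV_{-\alpha}$ is regularly varying with index $-\alpha<-1$.
\item \emph{Non-separable:} $W(rx,ry)/h(r)\to\omega(x,y)>0$ as $r\to\infty$, uniformly on the unit sphere of $\R_+^2$, where $h\in\RV_{-\alpha}$ and $\alpha>2$. The limit $\omega$ is continuous, so $W(x,y)=(x\vee y)^{-\alpha+o(1)}$ as $x\vee y\to\infty$. An instance is $(1+x+y)^{-\alpha}$.
\end{enumerate}
\end{example}

\subsection{The recommendation process}

Fix $\beta>0$ and an integrable $W$. The \emph{recommendation process} $(\cG_t(s))_{s\ge0}$ starts from $\cG_t$ and joins each non-adjacent pair $\{i,j\}$ at rate
\[
\bigl(C_s(i,j)/t\bigr)^\beta,
\]
where $C_s(i,j)$ is the number of common connections in $\cG_t(s)$. The factor $1/t$ only fixes the unit of time. We call $\beta=1$ the \emph{linear rule}, and write $\cE_t(s)$ for the edge set. The process never merges components.

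To construct it, give each pair an independent unit-rate Poisson process on $(0,\infty)^2$, its \emph{clock}. Join the pair at the first time $s$ at which the clock has a point $(s,z)$ with $z\le(C_{s-}(i,j)/t)^\beta$. In this construction, enlarging the initial graph enlarges the graph at all later times.

We use one standard martingale bound. Let $X$ be an increasing pure-jump process, started at $0$ and possibly stopped, with jumps at most $b$ and compensator $\Lambda_s\le\Lambda$ for $s\le S$. Since $e^z-1\le2z$ on $[0,1]$, the process $\exp\{(X_s-2\Lambda_s)/b\}$ is a supermartingale. Hence
\begin{equation}\label{eq:mart}
\PR(X_S\ge2\Lambda+z)\le e^{-z/b},\qquad z>0.
\end{equation}

\subsection{The graphex flow}

For any symmetric measurable $W:\R_+^2\to[0,1]$, consider the integral form of \eqref{eq:intro}:
\begin{equation}\label{eq:flow}
W_s(x,y)=1-\bigl(1-W(x,y)\bigr)\exp\Bigl(-\int_0^sW_r^2(x,y)\diff r\Bigr).
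\end{equation}
Start from the zero kernel and substitute repeatedly into the right-hand side. These \emph{Picard iterates} increase to the smallest solution of \eqref{eq:flow}, which is defined for all $s,x,y$. We call it the \emph{flow} from $W$.

The flow is symmetric and is non-decreasing in $s$ and in $W$. By monotone convergence, it commutes with increasing limits in $W$. Minimality shows that $(W_{a+s})_{s\ge0}$ is the flow from $W_a$. For $a\le b$, equation \eqref{eq:flow} gives
\begin{equation}\label{eq:two}
\frac12\min\Bigl\{1,\;W_a+\int_a^bW_r^2\diff r\Bigr\}\;\le\;W_b\;\le\;W_a+\int_a^bW_r^2\diff r.
\end{equation}
Induction on the iterates gives a comparison principle for non-negative kernels $Y_s$:
\begin{equation}\label{eq:comp}
Y_s\ge\min\Bigl\{1,\;W+\int_0^sY_r^2\diff r\Bigr\}\ \text{ for all }s\le S\quad\Longrightarrow\quad W_s\le Y_s\ \text{ for all }s\le S.
\end{equation}
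Without the factor $1-W_s$, equation \eqref{eq:intro} would be solved by the index of \citet{katz:1953}. Indeed, for any kernel $Z\ge0$,
\begin{equation}\label{eq:katz}
R_s(Z):=\sum_{n\ge1}s^{n-1}Z^n\qquad\text{satisfies}\qquad R_s(Z)=Z+\int_0^sR_r(Z)^2\diff r.
\end{equation}

\begin{defn}
The \emph{collapse time} of an admissible $W$ is $T=\sup\{s:\|W_s\|_2<\infty\}$.
\end{defn}

\begin{lemma}\label{lem:basic}
Let $W$ be admissible.
\begin{enumerate}[(i)]
\item $T\ge1/\lambda$, and $W_s>0$ a.e.\ for every $s>0$.
\item For $s<T$, the kernel $W_s$ is admissible, and there is $c_s<\infty$ with
\begin{equation}\label{eq:tail}
W(x,y)\le W_s(x,y)\le W(x,y)+c_s\sqrt{\mu_2(x,x)\mu_2(y,y)}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:comp}, $W_s\le R_s(W)$, which is in $L^2$ for $s<1/\lambda$. By \eqref{eq:two} and induction on $n$, if $W^n(x,y)>0$ then $W_s(x,y)>0$ for all $s>0$. If $\mu_1(x)>0$, the set $B=\{y:\sum_{n\ge1}W^n(x,y)>0\}$ has positive measure, and $W=0$ a.e.\ on $B\times B^c$. Hence $|B^c|=0$.

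(ii) Put $K=W_s\in L^2$. Induction on the iterates gives $W_r\le e^{rK}W$ for $r\le s$, and by symmetry $W_r\le We^{rK}$. Thus $W_s\one\le e^{sK}\mu_1\in L^2$, and $\|W_s\|_1\le\|W\|_1+s\|W_s\one\|_2^2<\infty$ by \eqref{eq:two}. Moreover,
\[
W_r^2(x,y)\le\bigl\langle W(x,\cdot),e^{2sK}W(y,\cdot)\bigr\rangle\le e^{2s\|K\|_2}\sqrt{\mu_2(x,x)\mu_2(y,y)}.
\]
Now \eqref{eq:tail} follows from \eqref{eq:two}.
\end{proof}

Since $\|W_s\|_2^2\le\|W_s\|_1$, the time $T$ is also the time at which integrability is lost.

\begin{remark}\label{rem:tail}
Before $T$, the flow keeps the tails in Example~\ref{ex:families}. In the separable case, \eqref{eq:tail} bounds $W_s$ between two constant multiples of $W$. In the non-separable case, the last term of \eqref{eq:tail} at $(rx,ry)$ is $r^{1-2\alpha+o(1)}=o(h(r))$ for $x,y>0$. So $W_s$ is regularly varying on $(0,\infty)^2$, with the same $h$ and $\omega$.
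\end{remark}

\begin{remark}
Integrability of $\mu_2$ is necessary for the flow to have an integrable phase. If $W\in L^1$, then $\mu_2\le1$ outside $\{\mu_1>1\}^2$, and $\mu_2$ is integrable over that square. So if $\mu_2\notin L^1$, then $W_s\ge\frac12\min\{1,s\mu_2\}\notin L^1$ for every $s>0$.
\end{remark}

\section{Collapse under the linear rule}\label{sec:linear}

Throughout this section $\beta=1$. For $f\in L^2$ with $0\le f\le1$, let $f^*$ be its decreasing rearrangement, put $V_f(r)=|\{f>e^{-r}\}|$, and define
\begin{equation}\label{eq:I}
I(f)=\int_0^\infty\frac{\log(1/f^*(y))}{(1+y)^2}\diff y=\int_0^\infty\frac{\diff r}{1+V_f(r)}.
\end{equation}
The two integrals agree by Tonelli's theorem, since $V_f(r)\le y$ exactly when $f^*(y)\le e^{-r}$.

We compare $\cG_t(s)$ with a graph $\overline\cG_t(s)$ built from the same initial graph and the same clocks, with the threshold $C_{s-}(i,j)/t$ replaced by $W_s^2(\eta_i,\eta_j)$. By \eqref{eq:flow}, $\overline\cG_t(s)$ is exactly the graph of size $t$ with graphex function $W_s$. Its edge set is $\overline\cE_t(s)$.

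\begin{theorem}\label{thm:main}
Let $W$ be admissible, with leading eigenfunction $\phi$ and collapse time $T\in[1/\lambda,\infty]$. Under the linear rule the following hold.
\begin{enumerate}[(i)]
\item For every $S<T$, as $t\to\infty$,
\[
t^{-2}\sup_{s\le S}|\cE_t(s)\,\triangle\,\overline\cE_t(s)|\convp0,\qquad t^{-2}|\cE_t(S)|\convp\tfrac12\|W_S\|_1<\infty.
\]
\item For every $S>T$, we have $W_S=1$ a.e. For each fixed $L$, all but $o_p(t^2)$ of the pairs in $\cV(L)$ are adjacent in $\cG_t(S)$. In particular $t^{-2}|\cE_t(S)|\convp\infty$.
\item $T<\infty$ if and only if $I(\phi)<\infty$.
\end{enumerate}
\end{theorem}

We prove the two deterministic assertions first and then return to the random graphs.

\subsection{Blow-up is complete}

The next result is an analogue of complete blow-up for semilinear heat equations \citep{baras:cohen:1987}. The idea is that each row of $W_s$ grows at least like a solution of a linear equation, except where it is close to one. We show that walks through this exceptional set can be replaced by edges present slightly later.

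\begin{prop}\label{prop:sharp}
Let $W$ be admissible and $S>0$. If $\{W_S<1\}$ has positive measure, then $T\ge S$.
\end{prop}

\begin{proof}
Fix $0<s_1<s_2<s_3<S$ and put $K=W_{s_1}$. It suffices to show that $K\in L^2$.

\smallskip\noindent\emph{Step 1: walks that avoid a set of finite measure.}
By Lemma~\ref{lem:basic}(i), there are $x,x'$ with $W_S(x,x')<1$ such that $K(x,\cdot)$ and $K(x',\cdot)$ are a.e.\ positive. Let
\[
u_s=W_s(x,\cdot)\wedge W_s(x',\cdot).
\]
By \eqref{eq:flow}, $\int_0^SW_r^2(x,x')\diff r<\infty$. Hence $\|u_{s_3}\|_2^2\le W_{s_3}^2(x,x')<\infty$, and $D=\{u_{s_3}\ge1/2\}$ has finite measure. Put
\[
J=\one_{D^c}W_{s_2}\one_{D^c},\qquad g=u_{s_2}\one_{D^c}.
\]
Then $g$ is a non-zero element of $L^2$.

For $s\in[s_2,s_3]$, applying \eqref{eq:two} to both rows gives $u_s\ge\frac12\min\{1,\int_{s_2}^sJu_r\diff r\}$. On $D^c$ we have $u_s<1/2$, and on $D$ the integral vanishes. Therefore $u_s\ge\frac12\int_{s_2}^sJu_r\diff r$ everywhere. Starting from $u_s\ge g$ and iterating,
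\[
u_{s_3}\ge\frac{(s_3-s_2)^k}{2^kk!}J^kg.
\]
So there is $M\ge1$ such that
\begin{equation}\label{eq:Jk}
\langle g,J^kg\rangle\le M^kk!,\qquad k\ge1.
\end{equation}

\smallskip\noindent\emph{Step 2: all walks.}
Let $K_n=K(\one_DK)^{n-1}$ be the weight of walks of length $n$ whose interior points lie in $D$. Then $K_n\le(1+|D|)^{n-1}$ and $K_i\one_DK_j=K_{i+j}$. Put $h_0=\min\{s_2-s_1,1/(1+|D|)\}$. We claim that for all $N\ge1$ and $h\in[0,h_0]$,
\[
W_{s_1+h}\ge P_N(h):=\frac14\sum_{n=1}^N(h/8)^{n-1}K_n.
\]
This is clear for $N=1$. Each $n\in\{2,\dots,N+1\}$ is a sum $i+j$ with $1\le i,j\le N$ in $n-1$ ways, so
\[
K+\int_0^hP_N(r)\one_DP_N(r)\diff r\ge K+\frac12\sum_{n=2}^{N+1}(h/8)^{n-1}K_n\ge2P_{N+1}(h).
\]
Since $2P_{N+1}(h)\le1$, the induction step follows from \eqref{eq:two}. With $c=h_0/8$ we obtain $W_{s_2}\ge\sum_{n\ge1}c^nK_n$.

Cutting a walk at its visits to $D^c$ now gives
\[
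\one_{D^c}K^n\one_{D^c}=\sum_{k=1}^n\ \sum_{n_1+\dots+n_k=n}\ \prod_{i=1}^k\bigl(\one_{D^c}K_{n_i}\one_{D^c}\bigr)\le c^{-n}\sum_{k=1}^nJ^k.
\]
By \eqref{eq:Jk}, $\langle g,K^ng\rangle\le n(M/c)^nn!$ for $n\ge1$. Fix $0<\delta<c/(4M)$. By symmetry and Tonelli's theorem, $\|e^{2\delta K}g\|_2^2=\langle g,e^{4\delta K}g\rangle<\infty$. Since $K>0$ a.e., the function $f=e^{\delta K}g$ satisfies
\begin{equation}\label{eq:f}
f>0\text{ a.e.},\qquad e^{\delta K}f\in L^2.
\end{equation}

\smallskip\noindent\emph{Step 3: continuation by steps of fixed length.}
Suppose $a<s_1$ and $W_a\in L^2$. By \eqref{eq:f} and dominated convergence, there is $m$ such that $Z=(W_a-m^2f\otimes f)_+$ has $\|Z\|_2<1/\delta$. For $h\le\delta$ put
\[
v_h=me^{hK}f,\qquad Y_h=R_h(Z)+v_h\otimes v_h\in L^2.
\]
Then $Y_0\ge W_a$ and
\[
Y_h=Y_0+\int_0^h\bigl(R_r(Z)^2+(Kv_r)\otimes v_r+v_r\otimes(Kv_r)\bigr)\diff r.
\]
Any kernel $0\le F\le K\wedge Y_r$ can be split as $F=F'+F''$, with $0\le F'\le R_r(Z)$ and $0\le F''\le v_r\otimes v_r$. Consequently
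\[
F^2=F'F'+F'F''+F''F\le R_r(Z)^2+(Kv_r)\otimes v_r+v_r\otimes(Kv_r).
\]
The Picard iterates from $W_a$ are at most $K$ up to time $s_1-a$. By induction they are also at most $Y_h$ for $h\le\delta\wedge(s_1-a)$. Thus $W_{a+h}\in L^2$ for these $h$. Since $\delta$ does not depend on $a$, finitely many steps from $a=0$ give $K\in L^2$.
\end{proof}

\subsection{The integral test}

\begin{prop}\label{prop:suff}
If $W$ is admissible and $I(\phi)<\infty$, then $T<\infty$.
\end{prop}

\begin{proof}
\emph{Step 1: a separable lower bound.}
By Lemma~\ref{lem:basic}(i), for small $\kappa\in(0,1)$ the set
\[
B=\bigl\{x\in[0,1]:\ \phi(x)\ge\kappa,\ \ |\{y\in[0,1]:W_1(x,y)\ge\kappa\}|\ge3/4\bigr\}
\]
has positive measure. On $B\times B$ we have $W_1^2\ge\kappa^2/2$, and so $W_2\ge\kappa^2/4$ by \eqref{eq:two}. Put $c=\kappa^2e^{-\lambda}/4$. For $x\in B$, $h\in[0,1]$ and $n\ge0$,
\[
W_{2+h}(x,\cdot)\ge c\,\frac{(h/2)^n}{n!}\,W^n\one_B.
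\]
Indeed, $W^n\one_B\le\lambda^n\phi/\kappa$, so the right-hand side is at most $\phi/4\le1/4$, and the inequality follows from \eqref{eq:two} by induction on $n$. Define
\[
\psi=c\,\sup_{n\ge0}\frac{W^n\one_B}{2^nn!}\le\frac\phi4.
\]
Then $W_3(x,\cdot)\ge\psi$ for $x\in B$, so $W_3^2\ge|B|\,\psi\otimes\psi$. With $p=|B|/2\le1/2$, this gives
\begin{equation}\label{eq:minor}
W_4\ge p\,\psi\otimes\psi.
\end{equation}

\smallskip\noindent\emph{Step 2: $I(\psi)<\infty$.}
We use a polynomial of the kind that proves superlinear convergence of Krylov methods \citep{winther:1980}. List the non-zero eigenvalues of $W$ other than $\lambda$ as $\lambda_1,\lambda_2,\dots$, with multiplicity and by decreasing modulus, padding with zeros if needed. Then $|\lambda_j|\le\|W\|_2/\sqrt j$ and $\inf_j(\lambda-\lambda_j)>0$. Let
\[
q_N(z)=\prod_{j=1}^N\frac{z-\lambda_j}{\lambda-\lambda_j},
\]
so that $q_N(\lambda)=1$. Every other point $z$ of the spectrum is a zero of $q_N$ or has $|z|\le|\lambda_N|$. Hence there is a constant $M$ such that $|q_N(z)|\le M^N/\sqrt{N!}$ at all these points, and such that the absolute values of the coefficients of $q_N$ sum to at most $M^N$. With $a=\langle\phi,\one_B\rangle/\|\phi\|_2^2>0$, it follows that
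\[
q_N(W)\one_B=a(\phi+e_N),\qquad\|e_N\|_2\le\frac{M^N}{a\sqrt{N!}},\qquad|q_N(W)\one_B|\le\frac{(2M)^NN!}{c}\,\psi.
\]
For large $r$, take the least $N$ with $N!\ge e^{3r}$. Then $N=o(r)$ and $N!\le Ne^{3r}$, so
\[
\phi\le e^{4r}\psi+|e_N|,\qquad\|e_N\|_2\le e^{-r}/2.
\]
By Chebyshev's inequality, $V_\phi(r)\le V_\psi(6r)+1$ for large $r$. Now \eqref{eq:I} gives $I(\psi)<\infty$.

\smallskip\noindent\emph{Step 3: growth.}
Let $u_n=1\wedge e^n\psi$ and $h_n=2e^2/(p\|u_n\|_2^2)$. If $W_s\ge p\,u_n\otimes u_n$, then by \eqref{eq:two},
\[
W_{s+h_n}\ge\tfrac12\min\{1,\,2e^2p\,u_n\otimes u_n\}\ge p\,u_{n+1}\otimes u_{n+1}.
\]
Since $\|u_n\|_2^2\ge\max\{\|\psi\|_2^2,V_\psi(n)\}$, Step~2 shows that $S=4+\sum_{n\ge0}h_n$ is finite. Starting from \eqref{eq:minor}, we get $W_S\ge p$ on $\{\psi>0\}^2$. This set has infinite measure because $I(\psi)<\infty$. Hence $T\le S$.
\end{proof}

\begin{prop}\label{prop:nec}
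If $W$ is admissible and $I(\phi)=\infty$, then $T=\infty$.
\end{prop}

\begin{proof}
Fix $S>0$ and put $\eps=1/(2S)$. Choose $r_0\ge1$ so large that the kernel $Z$, obtained from $W$ by setting it to zero on $\{\phi>e^{-r_0}\}^2$, has $\|Z\|_2\le\eps/e$. Define
\[
w=\sum_{n\ge0}\eps^{-n}Z^n\one,\qquad\psi=\sum_{n\ge0}\eps^{-n}Z^n\phi,\qquad u_r=w\wedge e^r\psi.
\]
Then $\psi\in L^2$. Also $w\ge1$ and $w-1\in L^2$, because $Z\one\le\mu_1\in L^2$. From $Zw\le\eps w$ and $Z\psi\le\eps\psi$ we get $Zu_r\le\eps u_r$, and hence
\begin{equation}\label{eq:Ru}
R_s(Z)u_r\le u_r/S,\qquad s\le S.
\end{equation}

We next bound $F(r)=\|u_r\|_2^2$ for $r\ge1$. In the series for $\psi$, the terms with $n\ge r$ have total norm at most $2e^{-r}\|\phi\|_2$. Since $Z^n\phi\le\lambda^n\phi$, the other terms sum to at most $e^{(M-1)r}\phi$ for a constant $M$. Therefore
\[
\|u_r\|_2\le\|w-1\|_2+2\|\phi\|_2+\|1\wedge e^{Mr}\phi\|_2.
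\]
Splitting at $\phi=e^{-2Mr}$ gives $\|1\wedge e^{Mr}\phi\|_2^2\le V_\phi(2Mr)+\|\phi\|_1$. Thus $F(r)=O(1+V_\phi(2Mr))$, and $\int_{r_0}^\infty\diff r/F(r)=\infty$. As $F$ is positive and continuous, the equation
\[
r'(s)=e^2F(r(s)),\qquad r(0)=r_0,
\]
has a finite solution on $[0,S]$.

Put $Y_s=R_s(Z)+e^{2s/S}u_{r(s)}\otimes u_{r(s)}\in L^2$. Then $Y_0\ge W$, and by \eqref{eq:Ru},
\begin{equation}\label{eq:Y2}
Y_s^2\le R_s(Z)^2+\bigl(2/S+r'(s)\bigr)e^{2s/S}u_{r(s)}\otimes u_{r(s)}.
\end{equation}
Suppose $Y_s(x,y)<1$. Then one of the two factors, say $u_{r(s)}(y)$, is less than $1$. Since $w\ge1$, this factor equals $e^{r(\cdot)}\psi(y)$ throughout $[0,s]$. The other factor is non-decreasing. So the time derivative of $Y(x,y)$ is at least the right-hand side of \eqref{eq:Y2} a.e.\ on $[0,s]$, and
\[
Y_s(x,y)\ge W(x,y)+\int_0^sY_q^2(x,y)\diff q.
\]
By \eqref{eq:comp}, $W_S\le Y_S\in L^2$. Since $S$ was arbitrary, $T=\infty$.
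\end{proof}

\begin{example}
If $W=U\otimes U$, then $\phi$ is proportional to $U$. For $U(x)=\exp(-x^b)$ with $b>0$, we get $T<\infty$ exactly when $b<1$. For $U(x)=\exp\{-x/\log^b(e+x)\}$ with $b>0$, we get $T<\infty$ exactly when $b>1$. In particular, the value $1/\lambda$ suggested by \eqref{eq:katz} can be finite while $T$ is infinite.
\end{example}

\begin{example}
Power-law degrees do not force collapse. Let $\sigma\in(0,1)$, $B_k=[2^k,2^{k+1})$ and
\[
W(x,y)=\tfrac12e^{-x-y}+\tfrac12\sum_{k\ge0}2^{-k(1+1/\sigma)}\one_{B_k}(x)\one_{B_k}(y).
\]
This function is admissible, and $\mu_1(x)\asymp(1+x)^{-1/\sigma}$. With $m_k=\sup_{B_k}\phi$, the eigenvalue equation gives $\lambda m_k\le e^{-2^k}+2^{-k/\sigma}m_k$. Hence $\phi(x)=O(e^{-x/2})$ and $T=\infty$. The separable function $\{(1+x)(1+y)\}^{-1/\sigma}$ has a marginal of the same order, but $T<\infty$.
\end{example}

\subsection{Convergence of the random graphs}

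We follow the differential equation method \citep{kurtz:1970}. A pairwise law of large numbers is not available here, since many pairs have a bounded expected number of common connections. Degrees also need not be $O(t)$. We therefore measure the total error with a weight adapted to the flow. The next result does not assume connectedness.

\begin{prop}\label{prop:hydro}
Suppose that $K=W_S$ satisfies $K\in L^1$ and $K\one\in L^2$. Then
\[
\sup_{s\le S}|\cE_t(s)\,\triangle\,\overline\cE_t(s)|=o_p(t^2).
\]
\end{prop}

\begin{proof}
Let $\kappa=1+2\|K\|_2$ and $w=\sum_{n\ge0}\kappa^{-n}K^n\one\ge1$. Then $Kw=\kappa(w-1)\in L^2$, and $\|Kw\|_1=\langle K\one,w\rangle<\infty$. It follows that $\langle w,Kw\rangle$ and $\langle w,K^2w\rangle$ are finite.

Let $\bw$ be the vector with entries $w_i=w(\eta_i)$. Let $A_s,\overline A_s$ be the adjacency matrices of $\cG_t(s),\overline\cG_t(s)$, and put
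\[
\Xi_s=\sum_{i\ne j}w_iw_j\,\one\{A_r(i,j)\ne\overline A_r(i,j)\text{ for some }r\le s\}.
\]
It suffices to show that $\Xi_S=o_p(t^2)$. Fix $M>0$ and put $M'=2S(M+1)+1$. Let $\zeta$ be the first time $s\le S$ at which one of the following entrywise inequalities fails, with $\zeta=\infty$ if there is none:
\begin{gather}
\bw\le\sqrt t\,\one,\qquad\overline A_s\bw\le3\kappa t\,\bw,\qquad\bw^\top\overline A_s\bw\le Mt^2,\label{eq:stop1}\\
(A_s-A_0)\bw\le M't\,\one,\qquad\Xi_s\le t^2.\label{eq:stop2}
\end{gather}

\smallskip\noindent\emph{The conditions \eqref{eq:stop1}.}
By monotonicity it is enough to check them at $s=S$. The first fails with probability at most $t|\{w>\sqrt t\}|$, which tends to zero because $w-1\in L^2$. The third fails with probability at most $\langle w,Kw\rangle/M$.

For the second, place a vertex at $x$, and let $X$ be the sum of $w_j\one\{w_j\le\sqrt t\}$ over its neighbors in $\overline\cG_t(S)$. This variable is compound Poisson, and $\E e^{X/\sqrt t}\le\exp(2\sqrt t\,Kw(x))$. Since $Kw\le\kappa w$ and $\kappa w\ge1$, for $t\ge1$ we get
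\[
\PR\bigl(X>3\kappa t\,w(x)\bigr)\le\frac{\exp(2\sqrt t\,Kw(x))-1}{\exp(3\kappa\sqrt t\,w(x))-1}\le4\sqrt t\,e^{-\sqrt t}\,Kw(x).
\]
The integral of this bound against $t\diff x$ tends to zero.

\smallskip\noindent\emph{The first condition in \eqref{eq:stop2}.}
Before $\zeta$, the process $((A_s-A_0)\bw)_i$ has jumps at most $\sqrt t$, and its drift is at most
\[
t^{-1}(A_s^2\bw)_i\le t^{-1}\bw^\top A_s\bw\le t^{-1}\bigl(\bw^\top\overline A_s\bw+\Xi_s\bigr)\le(M+1)t.
\]
Condition on the latent points and the initial graph. By \eqref{eq:mart}, the process exceeds $M't$ by time $S\wedge\zeta$ with probability at most $e^{-\sqrt t}$. Only non-isolated vertices of $\cG_t$ gain edges, and there are at most $Mt^2$ of them if $\zeta>0$. So whp this condition holds at time $S\wedge\zeta$.

\smallskip\noindent\emph{The discrepancy.}
A pair first differs in the two graphs at rate at most $|A_s^2(i,j)/t-W_s^2(\eta_i,\eta_j)|$. With $\Delta=|A_s-\overline A_s|$, we have $|A_s^2-\overline A_s^2|\le A_s\Delta+\Delta\overline A_s$ entrywise. Before $\zeta$, we also have $A_s\bw\le(3\kappa+M')t\,\bw$. Hence
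\[
t^{-1}\bw^\top|A_s^2-\overline A_s^2|\,\bw\le(6\kappa+M')\,\Xi_s.
\]
For vertices placed at $x,y$, the entry of $\overline A_s^2$ is Poisson with mean $tW_s^2(x,y)\le tK^2(x,y)$. Therefore, uniformly in $s\le S$,
\begin{multline*}
\E\sum_{i\ne j}w_iw_j\bigl|\overline A_s^2(i,j)/t-W_s^2(\eta_i,\eta_j)\bigr|\\
\le t^2\iint w(x)w(y)\min\Bigl\{2K^2(x,y),\sqrt{K^2(x,y)/t}\Bigr\}\diff x\diff y=o(t^2),
\end{multline*}
by dominated convergence. Combining these bounds,
\[
\E\,\Xi_{s\wedge\zeta}\le o(t^2)+(6\kappa+M')\int_0^s\E[\Xi_r;\,r<\zeta]\diff r.
\]
The integrand is at most $t^2$, so Gronwall's inequality applies and gives $\E\,\Xi_{S\wedge\zeta}=o(t^2)$.

Altogether $\PR(\zeta\le S)\le\langle w,Kw\rangle/M+o(1)$. The same bound then holds for $\PR(\Xi_S>\eps t^2)$, for every $\eps>0$. Let $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The variable $|\overline\cE_t(S)|$ has mean $t^2\|W_S\|_1/2$ and variance $t^3\|W_S\one\|_2^2+t^2\|W_S\|_1/2$. So (i) follows from Lemma~\ref{lem:basic}(ii) and Proposition~\ref{prop:hydro}. Part (iii) is Propositions~\ref{prop:suff} and~\ref{prop:nec}.

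For (ii), Proposition~\ref{prop:sharp} gives $W_S=1$ a.e. Let $W^{(n)}$ equal $W$ on $[0,n]^2$ and zero elsewhere. Its flow is supported on $[0,n]^2$, so Proposition~\ref{prop:hydro} applies to it at time $S$. The process is monotone in the initial graph. Hence the number of non-adjacent pairs of $\cV(L)$ in $\cG_t(S)$ is at most $o_p(t^2)$ plus a variable with mean
\[
\frac{t^2}2\iint_{[0,L]^2}\bigl(1-W_S^{(n)}(x,y)\bigr)\diff x\diff y.
\]
The integral tends to zero as $n\to\infty$, because $W_S^{(n)}\uparrow W_S$.
\end{proof}

\section{Power-law networks and nonlinear rules}\label{sec:power}

In a power-law network most vertices lie outside any fixed latent window, so Theorem~\ref{thm:main}(ii) does not describe them. We now follow the collapse to the last vertex of the main component, for every $\beta>0$.

\begin{defn}\label{def:power}
An admissible $W$ is of \emph{power-law type} with index $\sigma\in(0,1)$ if it is bounded away from zero on bounded sets and, for some $\varrho\in[0,1]$,
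\[
\mu_1(y)\le y^{-1/\sigma+o(1)},\qquad\inf_{x\le y^\varrho}W(x,y)\ge y^{-\varrho-1/\sigma-o(1)}\qquad(y\to\infty).
\]
\end{defn}

The two bounds imply $\mu_1(y)=y^{-1/\sigma+o(1)}$. The separable family of Example~\ref{ex:families} has $\sigma=1/\alpha$ and $\varrho=0$. The non-separable family has $\sigma=1/(\alpha-1)$ and $\varrho=1$. The generalized gamma model of \citet{caron:fox:2017}, with index $\sigma\in(0,1)$ and positive tilting parameter, has $\varrho=0$. In that model $W(x,y)=1-e^{-2f(x)f(y)}$ for a decreasing $f\in L^1\cap L^2$ with $f\in\RV_{-1/\sigma}$. We call $1+\sigma$ the \emph{degree exponent}, since it is the exponent of the limiting degree distribution in the standard examples \citep{caron:2023}.

The \emph{main component} is the component of $\cG_t$ with the most edges. Let $\tau_t$ be the first time at which it is a complete graph.

\begin{theorem}\label{thm:power}
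Let $W$ be of power-law type with index $\sigma$. The main component has $t^{1+\sigma+o_p(1)}$ vertices, and the following hold as $t\to\infty$.
\begin{enumerate}[(i)]
\item If $0<\beta<1$, then $\tau_t\convp0$.
\item If $\beta=1$, then $0<T<\infty$ and $\tau_t\convp T$.
\item If $1<\beta<1+\sigma$, there is a constant $M$ with $\tau_t\le M$ whp.
\item If $\beta\ge1+\sigma$, then $\log\tau_t/\log t\convp\beta-1-\sigma$.
\item Suppose also that $\mu_1$ is bounded. If $\beta>1$, there is $S>0$ with $|\cE_t(S)|=O_p(t^2)$, and so $\tau_t>S$ whp. If $\beta>1+\sigma$, this holds for every $S>0$.
\end{enumerate}
\end{theorem}

\subsection{Growth of dense sets}

Fix a small $\eps>0$. Let $L_-$ be the largest power of $2$ not exceeding $t^{\sigma-\eps}$, and put $L_+=t^{\sigma+\eps}$ and $\ell=\lceil t^{4\eps/\sigma}\rceil$. We first describe the initial graph.

\begin{lemma}\label{lem:structure}
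Let $W$ be of power-law type with index $\sigma$. There is $c>0$, depending on $W$ and $\eps$, such that whp $\cG_t$ has the following properties.
\begin{enumerate}[(a)]
\item $tL/2\le|\cV(L)|\le2tL$ for all $L\ge1$, and at most $t^{1+\sigma+\eps}$ vertices are non-isolated.
\item For $L=1,2,4,\dots,L_-$, each vertex of $\cV(2L)$ has at least $ctL^{-1/\sigma-\eps}$ neighbors in $\cV(L)$. This number is at least $ct^{\eps^2}$.
\item The main component contains $\cV(L_-)$, and each of its vertices is within distance $\ell$ of $\cV(L_-)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the law of large numbers for the Poisson process and from the bound $t\int\min\{1,t\mu_1\}\le t^{1+\sigma+o(1)}$ on the expected number of non-isolated vertices.

Definition~\ref{def:power} gives $c>0$ with $\int_0^LW(x,y)\diff x\ge2cL^{-1/\sigma-\eps}$ for all $L\ge1$ and $y\le2L$. Also $1-(\sigma-\eps)(1/\sigma+\eps)\ge\eps^2$. A Poisson tail bound and a union bound prove (b).

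The graph on $\cV(1)$ contains an Erd\H{o}s--R\'enyi graph of constant density, so it is connected whp. By (b), so is the graph on $\cV(L_-)$. The latter contains all but $o_p(t^2)$ edges, and hence lies in the main component.

Let $H$ be the graph induced on the complement of $\cV(L_-)$. For large $t$, the expected number of paths on $m$ vertices, all with latent values above $L_+$, is at most
\[
t^2\|W\|_1\Bigl(t\sup_{y>L_+}\mu_1(y)\Bigr)^{m-2}\le\|W\|_1\,t^{2-(m-2)\eps}.
\]
Fix $m>2+2/\eps$, so that whp there is no such path. Condition on the latent points and on $H$. We may assume that there is no such path, that the bounds on $|\cV(L)|$ hold, and that $H$ has at most $t^3$ non-isolated vertices.

For a vertex at $y\in(L_-,L_+]$,
\[
\sum_{i\in\cV(L_-)}W(\eta_i,y)\ge\frac t2\,(L_-\wedge y^\varrho)\,y^{-\varrho-1/\sigma-o(1)}\ge\frac t2\,\frac{L_-}{L_+}\,L_+^{-1/\sigma-o(1)}=t^{-2\eps-\eps/\sigma-o(1)}.
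\]
So each such vertex independently has a neighbor in $\cV(L_-)$ with probability at least $t^{-3\eps/\sigma}$.

For every vertex $v$ that starts a path on $\ell$ vertices in $H$, fix one such path. It has at least $\lfloor\ell/m\rfloor$ vertices in $(L_-,L_+]$. By a union bound, whp every chosen path contains a vertex adjacent to $\cV(L_-)$. Every such $v$ is then within distance $\ell$ of $\cV(L_-)$. A vertex at finite distance greater than $\ell$ would start a path on $\ell$ vertices in $H$, so there is none.
\end{proof}

Call a vertex set $Q$ \emph{dense} if each of its vertices has at least $7|Q|/8$ neighbors in $Q$.

\begin{lemma}\label{lem:absorb}
There is $M=M(\beta)$ with the following property for large $t$. Suppose that in the current graph $Q$ is dense, $q=|Q|\ge t/4$, $Q\subset Q'$ and $|Q'|\le t^3$. Suppose also that each vertex of $Q'\setminus Q$ has at least $k$ neighbors in $Q$, where $1\le k\le q$. Then, with probability at least $1-t^{-2}$, the set $Q'$ is dense after a further time
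\[
\vartheta=\frac{Mt^\beta}q\Bigl(\sum_{j=k}^qj^{-\beta}+k^{-\beta}\log^2t\Bigr)+M(t/q)^\beta,
\]
and it is a clique after time $\vartheta+M(t/q)^\beta\log^2t$.
\end{lemma}

\begin{proof}
Suppose $v\in Q'\setminus Q$ has $j<3q/4$ neighbors in $Q$. Each of them is adjacent to at least $q/8$ non-neighbors of $v$ in $Q$. This gives at least $jq/8$ paths of length two, and at most $j$ of them end at any one vertex. So at least $q/16$ non-neighbors in $Q$ share at least $j/16$ connections with $v$. Hence $j$ increases at rate at least
\[
a_j^{-1}:=\frac q{16}\Bigl(\frac j{16t}\Bigr)^\beta.
\]
The time until $j\ge3q/4$ is stochastically at most $\sum_{j=k}^qa_jE_j$, where the $E_j$ are independent standard exponentials. The exponential Markov inequality with parameter $1/(2a_k)$ gives
\[
\PR\Bigl(\sum_ja_jE_j>2\sum_ja_j+2a_k\log^2t\Bigr)\le e^{-\log^2t}.
\]
Take a union bound over $v$. Once every vertex of $Q'$ has $3q/4$ neighbors in $Q$, every pair in $Q'$ has at least $q/2$ common connections. After a further time $h$, the graph on $Q'$ contains an Erd\H{o}s--R\'enyi graph of density $1-\exp\{-h(q/2t)^\beta\}$. For $h=3(2t/q)^\beta$, Chernoff's bound shows that $Q'$ is dense. For $h=(2t/q)^\beta\log^2t$, a union bound shows that it is a clique. All failure probabilities are smaller than any power of $1/t$.
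\end{proof}

\subsection{Asymptotics of the completion time}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
The size of the main component follows from Lemma~\ref{lem:structure}, since $\eps$ is arbitrary. Also
\[
\lambda\phi(y)\ge\int_0^1W(x,y)\phi(x)\diff x\ge y^{-1-1/\sigma-o(1)}.
\]
Hence $I(\phi)<\infty$ and $0<T<\infty$. Below, the constants in $O(\eps)$ depend only on $\beta$ and $\sigma$.

\medskip\noindent\textbf{From a dense set to the whole component.}
Let $L_0$ be a fixed power of $2$. Suppose that at a fixed time $s_0$, whp, some dense subset of $\cV(L_0)$ contains all but $o_p(t)$ of its vertices.

Apply Lemma~\ref{lem:absorb} with $Q'=\cV(2L)$, successively for $L=L_0,2L_0,\dots,L_-/2$. At the first step $Q$ is the given subset, and afterwards $Q=\cV(L)$. By Lemma~\ref{lem:structure}, we have $tL/4\le q\le2tL$, and we may take $k=\lceil\frac c2tL^{-1/\sigma-\eps}\rceil\ge\log^2t$. The expression in parentheses in $\vartheta$ is $O(q^{1-\beta})$ if $\beta<1$, and $O(k^{1-\beta}\log(2q/k))$ if $\beta\ge1$. So the step at scale $L$ takes time at most $M_\eps L^\gamma$, where $M_\eps$ does not depend on $L_0$, $L$ or $t$, and
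\[
\gamma=\begin{cases}-\beta,&\beta<1,\\ (\beta-1-\sigma)/\sigma+\beta\eps,&\beta\ge1.\end{cases}
\]

Once $\cV(L_-)$ is dense, apply the lemma with $k=1$ to its neighborhoods of radii $1,\dots,\ell$ in $\cG_t$. Now $q\ge t^{1+\sigma-\eps}/4$, and each step produces a clique in time $O(\{t^\beta/q+(t/q)^\beta\}\log^2t)$. The last neighborhood is the main component. Thus whp
\begin{equation}\label{eq:upper}
\tau_t\le s_0+M_\eps\sum_{L=L_0,2L_0,\dots,L_-}L^\gamma+t^{\max\{\beta-1-\sigma,\,-\sigma\beta\}+O(\eps)}.
\end{equation}
If $\beta<1+\sigma$, fix $\eps$ so that $\gamma$ and the last exponent are negative. Then whp
\begin{equation}\label{eq:upper2}
\tau_t\le s_0+\frac{M_\eps L_0^\gamma}{1-2^\gamma}+o(1),
\end{equation}
and the middle term tends to zero as $L_0\to\infty$.

\medskip\noindent\textbf{The case $\beta=1$.}
Take any $s_0>T$ and any $L_0$. By Theorem~\ref{thm:main}(ii), only $o_p(t)$ vertices of $\cV(L_0)$ have more than $|\cV(L_0)|/16$ non-neighbors in $\cV(L_0)$ at time $s_0$. The others whp form a dense set. So \eqref{eq:upper2} gives $\tau_t\le T+o_p(1)$. At any time before $T$ there are only $O_p(t^2)$ edges, so whp the main component is not complete. This proves (ii).

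\medskip\noindent\textbf{The case $\beta<1$.}
Fix $\delta\in(0,1)$. We show that $\cV(L_0)$ is whp dense at time $3\delta$, for every sufficiently large $L_0$. Then \eqref{eq:upper2} proves (i).

Condition on latent points that satisfy the bounds on $|\cV(L)|$, and put $p=\inf_{[0,1]^2}W$. Consider the pairs in $\cV(L_0)$ with at least one endpoint in $\cV(1)$. Say that the process has \emph{level} $\pi$ at time $s$ if whp $\cG_t(s)$ contains a random set of these pairs, in which each pair is included with probability at least $\pi$, as a function of its own initial state and clock only. At time $0$ the level is $\pi_0=\inf_{[0,L_0]^2}W>0$.

At level $\pi$, whp any distinct $i\in\cV(1)$ and $j\in\cV(L_0)$ have at least $p\pi t/4$ common connections. To see this, apply Chernoff's bound to the number of $l\in\cV(1)$ for which $\{i,l\}$ is an initial edge and $\{l,j\}$ is in the random set. After a further time $h\le1$, the clocks therefore give level
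\[
1-\exp\{-h(p\pi/4)^\beta\}\ge hp\pi^\beta/8.
\]
Use $N$ steps of lengths $\delta2^{-N},\dots,\delta/4,\delta/2$. The resulting level $\pi_N$ satisfies
\[
\log\frac1{\pi_N}\le\beta^N\log\frac1{\pi_0}+\sum_{n\ge1}\beta^{n-1}\log\frac{2^{n+3}}{p\delta}.
\]
Choosing $N$ large but fixed, we reach by time $\delta$ a level $\pi>0$ that does not depend on $L_0$.

Whp all pairs in $\cV(L_0)$ now have at least $\pi^2t/4$ common connections. At time $2\delta$, the graph on $\cV(L_0)$ thus contains an Erd\H{o}s--R\'enyi graph of density $\pi'=1-\exp\{-\delta(\pi^2/4)^\beta\}$. Whp all its pairs then have at least $(\pi')^2tL_0/4$ common connections. So $\cV(L_0)$ is whp dense at time $3\delta$, provided $\delta\{(\pi')^2L_0/4\}^\beta\ge3$.

\medskip\noindent\textbf{The case $\beta>1$.}
Since $W$ is bounded below on $[0,1]^2$, whp all pairs in $\cV(1)$ start with at least a constant times $t$ common connections. So $\cV(1)$ is whp dense at some fixed time $s_0$. With $L_0=1$, \eqref{eq:upper2} proves (iii). For $\beta\ge1+\sigma$, \eqref{eq:upper} gives $\tau_t\le t^{\beta-1-\sigma+O(\eps)}$ whp.

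For the lower bound in (iv), note that vertices in $(L_-/2,L_-]$ have expected degree $t^{\eps/\sigma+o(1)}$. So whp the main component has a vertex of degree $d\le t^{2\eps/\sigma}$. Until this vertex gains an edge, it has at most $d$ common connections with any other vertex. By Lemma~\ref{lem:structure}(a), it gains its first edge at rate at most $t^{1+\sigma+\eps}(d/t)^\beta$. Hence $\tau_t\ge t^{\beta-1-\sigma-O(\eps)}$ whp, which proves (iv).

\medskip\noindent\textbf{Persistence of sparsity.}
Let $\beta>1$ and $\mu_1\le m$, and fix $\delta\in(0,1)$. Call a vertex \emph{heavy} if its initial degree exceeds $\delta t$, and \emph{light} otherwise. Put $b=1+2|\{\mu_1>\delta/2\}|$ and $M=b+2m+1$.

For a Poisson variable $X$ and $z\ge1$, we have $\PR(X>z)\le\E X\cdot\PR(X>z-1)$. Together with Chernoff's bound and $\mu_1\in L^1$, this shows that whp all initial degrees are at most $2mt$ and all heavy vertices lie in $\{\mu_1>\delta/2\}$. So whp there are at most $bt$ heavy vertices. Also, whp the initial degrees sum to at most $2\|W\|_1t^2$.

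Stop the process when one of the following happens:
\begin{enumerate}[(1)]
\item the degree of a light vertex exceeds $2\delta t$;
\item the sum of the degrees of the light vertices exceeds $3\|W\|_1t^2$;
\item some vertex has gained more than $t$ light neighbors.
\end{enumerate}
Until then all degrees are at most $Mt$. Put $\chi=(2\delta)^{\beta-1}M$. A light vertex $i$ of degree $d_i$ gains edges at rate at most
\[
(2\delta)^{\beta-1}\sum_jC_s(i,j)/t\le\chi d_i.
\]
Any vertex gains light neighbors at rate at most $\sum_{i\text{ light}}(d_i/t)^\beta\le3\chi\|W\|_1t$.

Suppose that $S\chi\le1/\{12(1+\|W\|_1)\}$. Then, up to time $S$, the compensator of each quantity in (1)--(3) is at most a quarter of the increase needed to stop the process. Jumps are at most $2$. By \eqref{eq:mart} and a union bound over the non-isolated vertices, whp the process is not stopped by time $S$. Hence $|\cE_t(S)|\le(b^2+3\|W\|_1)t^2$ whp.

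The condition on $S\chi$ always holds for small $S$. Moreover, $\chi\le\delta^{\beta-1-\sigma-o(1)}$ as $\delta\to0$. So if $\beta>1+\sigma$, the condition holds for any given $S$ once $\delta$ is small. This proves (v).
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under the linear recommendation rule, a network with an admissible graphex function stays asymptotically within the class of sparse exchangeable graphs until a deterministic time. After that time its graphex function equals one. Whether the time is finite is decided by a logarithmic integral of the eigenvector centrality. For the two families of Example~\ref{ex:families}, the flow leaves the tail index unchanged before the collapse (Remark~\ref{rem:tail}), and the collapse always occurs. For graphex functions of power-law type with bounded $\mu_1$, a rule whose exponent exceeds the degree exponent keeps the number of edges of order $t^2$ at every fixed time, while a rule with a smaller exponent than the degree exponent does not.

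Several questions remain open. We have not described the network at time $T$ itself, nor the shape of $W_s$ as $s\uparrow T$. It would be interesting to know whether a rescaling of $W_s$ converges to a profile that depends only on the tail index of $\phi$. For $1<\beta<1+\sigma$, we have bounded $\tau_t$ but have not shown that it converges. Finally, our proofs rely on monotonicity, so rules that normalize common connections by degrees will need other methods.

\end{document}
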